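# Spider Solitaire with m Shuffled Packs Dealt Face Up Needs (log m)^{1/2+o(1)} Piles

Claude

*Autonomous unpublished manuscript*

**Spider Solitaire**

This paper determines how wide a game of Spider Solitaire must be when $m$ standard packs are shuffled together and all the cards are dealt evenly into piles. If the cards are face up, the deal becomes winnable at $(\log m)^{1/2+o(1)}$ piles. If buried cards are face down, the best player needs on the order of $\sqrt m$ piles.

The closest earlier work is Stern's study of the worst-case complexity of Spider [1], which adapts Helmert's treatment of FreeCell [2]. Stern observes that the game can be enlarged by lengthening the suits or by adding suits. He lengthens them, and assumes that every card is visible. We add copies of the four suits, shuffle, and ask what visibility is worth. For the ordinary game, Blake and Gent [3] estimate by computer that a player who knows every card can win $98.5\%\pm1.5\%$ of deals. We know of no asymptotic result for random Spider deals.

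The underlying problem is to interleave random walks so that their sum stays small. It is in the spirit of clairvoyant scheduling [4], where walks must avoid collisions, and interleavings of random strings also appear in algebraic complexity [5]. Our lower bound is a quantitative relative of Dalang and Mountford's theorem that arcs in a level set of the Brownian sheet are nowhere differentiable [6].

We use the following rules.

- A *run* is a sequence of cards of one suit at the top of a pile, with values decreasing by one toward the top. A single top card is a run.
- A move places a run on an empty pile, or on a top card of any suit whose value is one more than the highest value in the run.
- A run of all thirteen values is removed at once.
- The player wins by removing every card.

**Random Spider Solitaire task**

A **type** is one of the 52 pairs of a suit and a value. An $(m,w)$-**deal** is obtained by uniformly shuffling $m$ copies of each type and dealing them into $w$ piles as evenly as possible. As in Stern's reduction, no cards are held back. We write $H=52m/w$, and $H_i$ for the height of pile $i$.

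In the **visible game** all cards are face up. In the **hidden game** a card is unknown, and cannot belong to a run, until it first becomes the top card of its pile.

**Theorem.** *For an $(m,w)$-deal, the following hold as $m\to\infty$.*

1. *Fix $\delta>0$. If $(\log m)^{1/2+\delta}\le w\le m$, the visible game is winnable with probability tending to 1.*
2. *There is a constant $c>0$ such that, if $w\le c\sqrt{\log m}/(\log\log m)^2$, the visible game is winnable with probability tending to 0.*
3. *The best winning probability in the hidden game tends to 0 if $w/\sqrt m\to0$, and to 1 if $w/\sqrt m\to\infty$.*

**Spider Solitaire schedules**

Give each card $c$ the vector $u_c\in\mathbb R^{52}$ equal to the indicator of its type minus $\frac1{52}(1,\dots,1)$. These vectors have length at most 1 and lie in the space $V$ of vectors with coordinate sum zero. For a uniformly random type, $\mathbb Eu_c=0$ and $\mathbb E\langle z,u_c\rangle^2=|z|^2/52$ for $z\in V$.

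Let $S_i(x)$ be the sum of the vectors of the top $x$ cards of pile $i$, interpolated linearly. A **schedule** is a family of increasing bijections $\gamma_i:[0,H]\to[0,H_i]$. Its **imbalance** is
$$F(t)=\sum_i S_i(\gamma_i(t)).$$
Every deal has $F(H)=0$. We write $\|\cdot\|$ for the $L^2$ norm of a function and $\|\cdot\|_I$ for its norm on $I$. The **oscillation** of a function on an interval is the diameter of its image.

In the **independent model**, the types of all cards are independent and uniform. A deal is this model conditioned on an event of probability $\Theta(m^{-51/2})$. This gives two comparisons.

- (C1) An event of probability $O(m^{-30})$ in the independent model has probability $o(1)$ for a deal.
- (C2) For $w\le m$, an event that ignores one pile is at most $O(w^{26})$ times as likely for a deal. Indeed, the ignored pile has any prescribed type counts with probability $O(H^{-51/2})$.

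We also use two inequalities for independent random vectors in a Hilbert space.

- (H) If $\mathbb EY_i=0$ and $\|Y_i\|\le b_i$, then with probability at least $1-2e^{-x^2/2}$ every partial sum has norm at most $x(\sum b_i^2)^{1/2}$ [7].
- (Z) If $\|X_1\|,\dots,\|X_n\|\le L$, then with probability at least $1-e^{-2x^2}$,
$$\sup_{\|v\|\le1}\sum_i\big(\mathbb E\langle v,X_i\rangle_+-\langle v,X_i\rangle_+\big)\le(2+x)L\sqrt n.$$
Here symmetrization and contraction bound the mean by $2L\sqrt n$, and the bounded differences inequality gives the tail [8].

**Proof: $(\log m)^{1/2+\delta}$ piles are enough**

We improve a schedule one scale at a time. At scale $s$, each pile is first advanced by an independent random time in $[0,s]$. This replaces the imbalance by its moving average, plus a small noise. Selected piles are then advanced or delayed by $s$ to cancel the moving average. Doing so changes their speeds by roughly $1/w$. We make these changes add in squares, so nearly $w^2$ scales can be treated.

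Throughout this section $m$ is large, and implied constants may depend on $\delta$. We begin with what is needed to win.

**Rounds:** Thirteen consecutive dealt cards that would form a complete run when uncovered are called a *ready-made suit*. They vanish on being uncovered, so delete them. Put $b=10^{-6}w$. Suppose the other cards can be divided into rounds $R_1,R_2,\dots$ such that:

- each round has at most one card from each pile, and cards nearer the top lie in earlier rounds;
- each round has at least $w/200$ cards of each type;
- in each union $R_1\cup\dots\cup R_a$, the counts of two types of the same suit differ by at most $b$.

Then the deal is winnable. To see this, call a set *even* if it can be partitioned into complete suits. Choose $B_a\subseteq R_{a+1}$, with at most $b$ cards of each type and $48b$ in all, so that $R_1\cup\dots\cup R_a\cup B_a$ is even. Take $B_a$ empty for $a=0$ and for the last round.

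We remove the even sets $R'_a=(R_a\setminus B_{a-1})\cup B_a$ in order. When its turn comes, $R'_a$ occupies the tops of the piles. At most $48b$ piles hold two of its cards. Of each type, at least $w/200-49b\ge48b$ of its cards are the only one in their pile. Complete the upper card of each doubled pile to a suit using twelve such lone cards, and assemble that suit on its king. What remains of $R'_a$ is an even set of top cards, which is removed in the same way.

**Scales:** Choose $0<\theta\le1/100$ with $(2-42\theta)(1/2+\delta)\ge1$, and put
$$\rho=\lceil w^\theta\rceil,\quad D=w\rho^{-20},\quad n=\lceil w/\rho\rceil,\quad r=\lceil10/\theta\rceil,\quad Q=m^{10}.$$
Then $\log m\le D^2/\rho$, $\rho^r\ge w^{10}$ and $\rho^2\sqrt{wD}=w\rho^{-8}$.

Let $s_j=\rho^{J+2-j}$ for integers $j$, where $J\ge1$ is least with $s_0\ge H$. Thus $J\le\log m$ and $s_J=\rho^2$. At level $j$ we write $s=s_j$.

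Start with $\gamma_i^0(t)=tH_i/H$. For $1\le j\le J$ we will set
$$\gamma_i^j=\gamma_i^{j-1}\circ\alpha_i^j\circ\beta_i^j,$$
with imbalance $F_j$. Nothing is done at levels $j\le0$.

Let $d(t)=\min(t,H-t)$. The cutoff $\chi$ of level $j$ is 0 when $d(t)\le\rho s$, is 1 when $d(t)\ge2\rho s$, and is linear in $d(t)$ in between.

Divide $[0,H]$ into $\max(1,\lfloor H/(Ds)\rfloor)$ equal *blocks*. For a block $I$, let $t_I$ be its midpoint and $I^+$ the set of times within $Ds$ of it. Fix a smooth $h_I:[0,H]\to[0,1]$ that is 1 within $Ds/8$ of $I$ and 0 beyond $Ds/4$, with $h_I'=O((Ds)^{-1})$ and $h_I''=O((Ds)^{-2})$. Note that $h_I'(t)=0$ when $d(t)\le Ds/2$.

**Jitter:** Let $\psi$ be the trapezoid equal to 1 on $[0,1]$ and 0 outside $(-1,2)$. At each level take independent variables $U_{i,\nu}$, uniform on $\{0,1/Q,\dots,1-1/Q\}$, and put
$$\alpha_i^j(t)=t+2s\chi(t)\operatorname{dist}\Big(\sum_\nu U_{i,\nu}\,\psi\big(t/(w^3s)-\nu\big),\ \mathbb Z\Big).$$
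At every $t$ some trapezoid equals 1. Hence $\alpha_i^j(t)-t$ is uniform on $[0,s\chi(t)]$, up to a displacement of $O(s/Q)$.

**Steering:** For signs $\varepsilon_{i,I}\in\{-1,0,1\}$ to be chosen, put
$$\beta_i^j(t)=t+s\chi(t)\sum_{I\text{ of level }j}\varepsilon_{i,I}h_I(t).$$

**Speeds:** Define
$$e_i^j(t)=\sum_{1\le l\le j}\ \sum_{I\text{ of level }l}\varepsilon_{i,I}\,s_l\,h_I'(t).$$
For all choices of jitter and signs, and almost every $t$,
$$\log(\gamma_i^j)'(t)=\log(H_i/H)+e_i^j(t)+O(1/\rho).\tag{1}$$
Indeed, the chain rule differentiates the maps of level $l$ at points within $O(s_l)$ of $t$. The terms containing $\chi'$ are $O(1/\rho)$. They occur only when $d(t)$ is within $O(s_l)$ of $[\rho s_l,2\rho s_l]$, hence for at most one $l$. Apart from these terms, jitter contributes $O(w^{-3})$ per level, and steering contributes its term of $e_i^j(t)$ up to $O(D^{-2})$. Since $J\le D^2/\rho$, this proves (1).

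For a block $I$ of level $j$, put $\bar e_{i,I}=e_i^{j-r-1}(t_I)$. Each level changes $e_i$ by $O(1/D)$, and $(e_i^l)'=O(1/(D^2s_l))$. Therefore
$$e_i^l(t)=\bar e_{i,I}+O(1/D)\qquad(t\in I^+,\ j-r-1\le l\le j).\tag{2}$$

We will maintain, at every time and on every block $I$ of level $j$,
$$|e_i^j|\le0.11,\qquad\sum_i(e_i^j)^2=O(jw/D^2),\qquad\|F_j\|_I\le w\rho^{-7}s_j.\tag{3}$$
By (1), all speeds then lie in $[0.8,1.25]$, and they still do after $r+1$ further levels of arbitrary choices.

**Teams:** Divide the piles into $2(r+1)$ nearly equal classes. Assign each block a class according to its level modulo $r+1$ and the parity of its position.

The *team* of $I$ is the lexicographically first set of $2n$ piles in its class whose numbers $\bar e_{i,I}$ all lie in $[0,0.1]$ or all lie in $[-0.1,0]$. It exists because (3) gives $\sum_i\bar e_{i,I}^2=O(w/\rho)$. The first half of the team may take the signs 0 and $+1$, and the second half 0 and $-1$. All other piles have $\varepsilon_{i,I}=0$.

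Write $\tilde\gamma_i=\gamma_i^{j-1}\circ\alpha_i^j$ and
$$T^\pm g(t)=\int_t^{t\pm s\chi(t)h_I(t)}g.$$
Giving a team member a nonzero sign adds $X_i=T^\pm\big((S_i\circ\tilde\gamma_i)'\big)$ to the imbalance, where the sign is that of its half. These additions do not interfere, because the $h_I$ of equal parity have disjoint supports. Team members do not steer at levels $j-r,\dots,j-1$.

**Tests:** There are too many blocks for a direct union bound, so we prepare each block $r$ levels in advance. For a block $I$ of level $j$, its *history* consists of all choices at levels up to $j-r-1$. Its *fresh jitter* is the jitter at levels $j-r,\dots,j$. A *candidate* for pile $i$ is any assignment of that pile's signs at those levels. Only $O(1)$ of these signs matter on $I^+$, so there are effectively $O(1)$ candidates.

Each test below is a statement about the piles outside a set $E$. It is *passed* if it holds for some $E$ with $|E|\le\rho$. Its outcome depends only on the deal, the history and the fresh jitter.

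*Calm test.* For every $i\notin E$, every candidate and every $t\in I$, the oscillation of $S_i$ within distance $2s$ of $\gamma_i^{j-1}(t)$ is at most $\rho\sqrt s$.

*Steering test.* In each half of the team, the members outside $E$ have $\|X_i\|\le L:=C\rho\sqrt D\,s$. Moreover, for every $V$-valued $g$ with $\|g\|\le B:=2w\rho^{-6}$, there are weights $a_i\in[0,1]$ on these members with
$$\Big\|\sum a_iX_i-T^\pm g\Big\|\le C'w\rho^{-8}s.$$
The constants $C,C'$ are supplied by the proof of Claim A.

*Playing test, at level $J$ only.* Fix equally spaced times $t_a$ running from 0 to $H$, with spacing between 1.4 and 1.6. From $t_a$ to $t_{a+1}$, the integer $\lfloor\gamma_i^J\rfloor$ passes one or two cards. Divide these cards into two rounds. A pile passing two cards gives one to each, upper card first. A pile passing one gives it to the first round if $i$ is odd and to the second otherwise.

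Put $\eta=10^{-7}$. For the candidate with no steering, counting only piles outside $E$, the test requires for each $t_a\in I$ with $t_a<H$ that:

- each of the two rounds has vector sum of length at most $\eta w$;
- $\sum_i\big(S_i(\gamma_i^J(t_a))-S_i(\lfloor\gamma_i^J(t_a)\rfloor)\big)$ has length at most $\eta w$;
- at most $\eta w$ piles put a card of a ready-made suit into these rounds.

**Claim A:** *Fix the history, the fresh jitter and a set $E$ with $|E|\le\rho$. In the independent model, each of the three statements is false with probability at most $e^{-\rho}$.*

For the calm test, apply (H) to $O(wD)$ stretches of $O(s)$ cards. For the playing test, apply (H) across the piles at each of the $O(D\rho^2)$ times. A given card belongs to a ready-made suit with probability at most $52^{-12}<\eta/4$.

For the steering test, $X_i$ is a sum over $O(Ds)$ cards of independent mean-zero functions of norm $O(\sqrt s)$. Thus $\mathbb E\|X_i\|^2=O(Ds^2)$, and for suitable $C$ we have $\|X_i\|\le L$ except with probability $2e^{-\rho^2/2}$.

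Let $v$ be $V$-valued with $\|v\|\le1$, and put $q(t)=t\pm s\chi(t)h_I(t)$. The adjoint of $T^\pm$ sends $v$ to
$$y(t)=\int_{q^{-1}(t)}^tv,\qquad\text{so that}\qquad\|y'\|\le3.$$
Now $\langle v,X_i\rangle=\sum_c\langle z_c,u_c\rangle$, where $z_c$ is a weighted average of $y$ over the time in which $\tilde\gamma_i$ traverses card $c$. Each such interval has length at most 2. Comparing $y$ with $z_c$ on each interval gives
$$\|y\|\le\sqrt2\Big(\sum_c|z_c|^2\Big)^{1/2}+6.$$
The variable $\langle v,X_i\rangle$ has mean zero, variance $\sum|z_c|^2/52$, and fourth moment $O((\sum|z_c|^2)^2)$. By Hölder's inequality, $\mathbb E\langle v,X_i\rangle_+\ge c_0(\|y\|-6)_+$ for an absolute $c_0>0$. Since $c_0(n-\rho)\ge B$, every $g$ with $\|g\|\le B$ satisfies
$$\sum_i\mathbb E\langle v,X_i\rangle_+\ge B(\|y\|-6)\ge\langle v,T^\pm g\rangle-6B.$$

Replace $X_i$ by zero when its norm exceeds $L$. By Cauchy–Schwarz, this changes each expectation by $O(\sqrt D\,s\,e^{-\rho^2/4})$. Apply (Z) with $x=\rho$, and recall that $s\ge\rho^2$. Except with probability $O(we^{-\rho^2/2})$, no replacement occurs and, for all $v$ and $g$ as above,
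$$\langle v,T^\pm g\rangle-\sum_i\langle v,X_i\rangle_+\le6B+O(\rho L\sqrt n)=O(w\rho^{-8}s).$$
The supremum of the left side over $v$ is the distance from $T^\pm g$ to the convex set $\{\sum a_iX_i:a_i\in[0,1]\}$. This proves Claim A.

**Claim B:** *With probability $1-o(1)$ the deal has the following property. For every block, and every history satisfying the first two bounds in (3), each test fails with probability at most $e^{-\rho/2}$ over the fresh jitter.*

Write $p$ for this failure probability, viewed as a function of the cards. Call $I$ *shallow* if $d(t_I)<3\rho s_{j-r}$, and *deep* otherwise.

There are $w^{O(1)}$ shallow blocks in all. Near such a block the maps of levels up to $j-r-1$ are the identity and $\bar e_{i,I}=0$, so the history is irrelevant. Claim A with $E=\{1\}$, together with (C2), gives $\mathbb Ep=O(w^{26}e^{-\rho})$. Markov's inequality and a union bound handle all shallow blocks.

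Now fix a deep block and a history, and work in the independent model. In pile $i$ the tests read only the set $W_i$ of cards within $10Ds$ of $\gamma_i^{j-1}(t_I)$ for some candidate. For each candidate this position has the form
$$\gamma_i^{j-r-1}\big(\alpha_i^{j-r}(t')\big).$$
Here $t'$ is independent of the jitter of level $j-r$, and the cutoff of that level equals 1 at $t'$. Hence $W_i$ meets any given interval of length $O(Ds)$ with probability $O(D\rho^{-r}+1/Q)=O(w^{-9})$. The sets $W_i$ are independent across piles.

Take $K=w^6$ independent copies of the fresh jitter, all acting on the same cards. Let $E_\kappa$ be the set of piles whose $W_i$ in copy $\kappa$ meets its $W_i$ in an earlier copy. Given the earlier copies, piles belong to $E_\kappa$ independently, each with probability $O(w^{-3})$. So $|E_\kappa|>\rho$ has conditional probability at most $e^{-\rho}$.

Given all the copies, the statements with $E=E_\kappa$ read disjoint sets of cards and are therefore independent. By Claim A,
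$$\mathbb Ep^K=\Pr(\text{all copies fail})\le\mathbb E\prod_\kappa\big(e^{-\rho}+\mathbf 1_{|E_\kappa|>\rho}\big)\le(2e^{-\rho})^K.$$
Thus $p>4e^{-\rho}$ with probability at most $2^{-K}$.

Near $I$, a history is specified by $O(1)$ jitter variables and signs per pile and level. The number of blocks and local histories is therefore $\exp(O(w\log^2m))=\exp(O(w^5))$. A union bound and (C1) prove Claim B.

**Two further properties of the deal:** With probability $1-o(1)$, the following hold at all levels $0\le j\le J$.

(G1) The norm of $F_0$ on $\{d(t)\le5\rho s\}$ is $O(\rho^2\sqrt w\,s)$. Near either end, using $F_0(H)=0$, this function is a sum over $O(w\rho s)$ cards of functions of norm $O(\sqrt{\rho s})$. Apply (H) with $x=\rho$ and (C2), separately to the first pile and to the rest.

(G2) Cut each pile into stretches of $s$ cards. On any at most $10D$ consecutive stretches, the squared oscillations of $S_i$ sum to $O(s(D+\log m))=O(sD^2)$. In the independent model these squares, divided by $s$, are independent and have a bounded exponential moment by (H). Chernoff's bound and (C1) apply.

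Fix a deal satisfying Claim B, (G1) and (G2). We now build its schedule. The bounds (3) hold for $j=0$ by (G1).

**Fixing the jitter:** We use the method of conditional probabilities, keeping a list of bad events that depend only on jitter. Just before building level $j$, add to the list the failures of all tests of levels up to $j+r$ that are not yet listed. Also add one *noise event* for each block of level $j$, defined below. Each event has conditional probability at most $e^{-\rho/2}$ when added.

Fix the vectors $(U_{i,\nu})_{i\le w}$ of level $j$ one at a time. A vector influences $w^{O(1)}$ listed events. By Markov's inequality, some value multiplies the conditional probability of each of them by at most $w^{O(1)}$. Each event depends on only $O(1)$ vectors, so its conditional probability stays below $w^{O(1)}e^{-\rho/2}<1$. Consequently no listed event occurs.

To define the noise event of $I$, note that its calm test involves only earlier jitter and has already been passed, with some set $E$. The independent functions $S_i\circ\tilde\gamma_i-S_i\circ\gamma_i^{j-1}$ have norm $O(\rho\sqrt D\,s)$ on $I$ when $i\notin E$. By (G2), they have norm $O(Ds)$ when $i\in E$.

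The mean of $\tilde F=\sum_iS_i\circ\tilde\gamma_i$ is, up to a negligible $O(ws/Q)$,
$$A(t)=\int_0^1F_{j-1}(t+s\chi(t)x)\,dx.$$
By (H), except with probability $2e^{-\rho^2/2}$,
$$\|\tilde F-A\|_I=O(\rho^2\sqrt{wD}\,s+\rho Ds)=O(w\rho^{-8}s).\tag{4}$$
The noise event is the failure of (4).

**Fixing the signs:** For a block $I$, let $g=-F_{j-1}/s$ on $I\cap\{d\ge3\rho s\}$, and $g=0$ elsewhere. Since $I$ meets at most two blocks of level $j-1$, (3) gives $\|g\|\le B$. Put
$$G_I(t)=\int_t^{t+s}g.$$
Whenever $[t,t+s]$ meets the support of $g$, we have $\chi(t)h_I(t)=1$. Hence $G_I=T^+g=T^-\big(-g(\cdot+s)\big)$.

By the steering test, each half of the team has weights that produce $G_I$ to within $O(w\rho^{-8}s)$. The two sums $\sum a_i\bar e_{i,I}$ do not have opposite signs. So some convex combination of the two solutions satisfies $\sum\pm a_i\bar e_{i,I}=0$, where $\pm$ records the half. It still produces $G_I$ to the same accuracy.

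Round these weights to $\{0,1\}$ by dependent rounding, as in [9]. While two weights are fractional, move them along a line preserving $\sum\pm a_i\bar e_{i,I}$, to a random endpoint of the feasible segment, with mean displacement zero. Round the last fractional weight without bias.

The steps are martingale differences, and each changes at most two weights. The expected squared change in $\sum a_iX_i$ is therefore at most $2L^2$ times the sum of the variances of the final weights, which is at most $nL^2$ in all. Choose an outcome attaining this bound, and set $\varepsilon_{i,I}=\pm a_i$. Then
$$\Big\|\sum_i|\varepsilon_{i,I}|X_i-G_I\Big\|=O(w\rho^{-8}s),\qquad\Big|\sum_i\varepsilon_{i,I}\bar e_{i,I}\Big|\le0.1.\tag{5}$$

We now check (3).

- Wherever $e_i$ changes, pile $i$ is in a team, so (2) gives $|e_i^j|\le0.1+O(1/D)$.
- By (2) and (5), the increase in $\sum_ie_i(t)^2$ is
$$\sum_I2s\,h_I'(t)\Big(\sum_i\varepsilon_{i,I}\bar e_{i,I}+O(n/D)\Big)+O(n/D^2)=O(w/D^2).$$
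- The function $A+\sum_IG_I$ vanishes when $d(t)\ge4\rho s$. Elsewhere it averages $F_{j-1}$ only over $\{d\le5\rho s\}$, where $F_{j-1}=F_0$. By (G1) its norm is $O(\rho^2\sqrt w\,s)$. Each block meets the supports of at most three functions $h_I$, so (4) and (5) give $\|F_j\|_I=O(w\rho^{-8}s)$, which is less than $w\rho^{-7}s$.

This completes the induction.

**Playing the schedule:** The final imbalance has norm at most $w\rho^{-5}$ on each block and is $2w$-Lipschitz. Hence $\sup|F_J|=o(w)$.

Form rounds from the final schedule as in the playing test. Each has at least $(w-1)/2$ cards. Near any block, only $O(n)=o(w)$ piles lie in $E$ or have steered in the last $r+1$ levels. The bounds of the playing test therefore hold for all piles together, with $\eta w+o(w)$ in place of $\eta w$.

It follows that every initial union of rounds has vector sum of length at most $3\eta w$, so its type counts differ by at most $6\eta w$. Deleting the ready-made suits changes differences within a suit only through those cut by the boundary of the union, and there are at most $2\eta w$ of these. Each round retains at least $(w-1)/104-4\eta w\ge w/200$ cards of each type. The three conditions on rounds hold, which proves part 1.

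**Proof: Fewer piles are not enough**

A winning play gives a monotone path along which the imbalance stays small. Every monotone path is nearly straight at some scale, and nearly straight paths cannot cancel the fluctuations of the piles. Notation from the previous section is not retained.

Let $Z_i$ be the coordinate of $S_i$ for the ace of spades minus its coordinate for the two of spades. In a winning play, list the cards in the order in which they are first moved or removed, breaking ties from the top. Let $x_i(t)$ count the cards of pile $i$ among the first $t$, interpolated linearly.

The previously moved cards in any pile form a descending sequence, so they include at most one ace and one two. The removed cards form complete suits. Each move or removal touches a single run. Hence
$$\Big|\sum_iZ_i(x_i(t))\Big|\le w+1\quad\text{for all }t.\tag{6}$$
By (C1), it suffices to show that such a path exists with probability $O(m^{-30})$ in the independent model.

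Put $k=\lfloor c\sqrt{\log m}/(\log\log m)^2\rfloor\ge w$. Let $M$ and $D$ be the least powers of two with $M\ge(\log m)^4$ and $D\ge C_1k\log\log m$. We will choose $C_1\ge1$ large and then $c$ small. All other constants are absolute.

**A nearly straight scale:** Let $n$ be largest with $M^n\le52m$. For each $l$, divide $[0,M^n]$ into intervals of length $M^l$. The mean velocity of $x$ on an interval is a probability vector. Let $h_l\in[0,\log k]$ be the average entropy of these vectors.

The difference $h_l-h_{l-1}$ is the average relative entropy of a child interval's velocity with respect to its parent's. In particular it is nonnegative. So some $l\in[n/2,3n/4]$ has
$$h_l-h_{l-1}\le\epsilon^2/2,\qquad\text{where }\epsilon=C\frac{\log\log m}{\sqrt{\log m}}.$$
Put $\lambda=M^l$ and $\ell=\lambda/D$. There are $P=M^{n-l}\ge m^{0.2}$ intervals of length $\lambda$. At least half of them have average relative entropy at most $\epsilon^2$ over their children. Call these *flat*.

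At the multiples of $\lambda/M$, round each $x_i$ down to a multiple of $\lambda/M^2$, and interpolate linearly to obtain $y_i$. Mean velocities on these intervals and their children change by at most $1/M$ per coordinate. The relative entropy of $p$ with respect to $q$ is at least $\sum(\sqrt{p_i}-\sqrt{q_i})^2$. So on a flat interval $I$, with $p_i$ the mean velocity of $y_i$,
$$\sum_ib_i^2\le4\epsilon^2\lambda,\qquad\text{where }b_i^2=\int_I\big(\sqrt{y_i'}-\sqrt{p_i}\big)^2.\tag{7}$$

Also $|y_i-x_i|\le2\lambda/M$. By (H), except with probability $O(m^{-30})$, for every possible $l$ each $Z_i$ varies by $O(\sqrt{\lambda\log m/M})$ over that distance. Then (6) gives
$$G(t):=\sum_iZ_i(y_i(t))=o(\sqrt\ell)\quad\text{uniformly in }t.\tag{8}$$

**Boxes:** The values of $y$ at the ends of an interval determine a *box*, consisting of $p_i\lambda$ consecutive cards from each pile $i$, where $\sum p_i=1+o(1)$. Fix a box. Translate time to $[0,\lambda]$ and positions to $[0,p_i\lambda]$, and ignore piles with $p_i=0$. The numbers $p_i\lambda/D^2$ are large integers.

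For $\sigma\in\{\pm1\}^D$, let $\Phi_\sigma$ consist of $D$ consecutive tents of width $\ell$ and signed heights $\sigma_a\ell/2$, and let it vanish outside $[0,\lambda]$. Thus $|\Phi_\sigma'|\le1$. Define
$$A_\sigma=\sum_i\int\Phi_\sigma(z/p_i)\,dZ_i(z),\qquad R_i(\sigma)=\sup_{|a|\le\lambda,\,K}\Big|\int_K\Phi_\sigma'(z/p_i+a)\,dZ_i(z)\Big|,$$
where $K$ ranges over subintervals of $[0,p_i\lambda]$. Call the box *ordinary* if
$$\max_\sigma A_\sigma\ge c_1\lambda\sqrt\ell\qquad\text{and}\qquad\max_\sigma\sum_i\frac{R_i(\sigma)^2}{p_i\lambda}\le C_2D.\tag{9}$$
We claim that, for suitable constants, a fixed box is ordinary except with probability $2e^{-c_2D}$.

The first maximum in (9) is a sum of the absolute values of $D$ independent variables, one per tent. Each has variance $\Theta(\ell^3)$ and fourth moment $O(\ell^6)$. By the Paley–Zygmund inequality, each absolute value exceeds a constant multiple of $\ell^{3/2}$ with constant probability. Chernoff's bound gives the first condition.

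For the second, round $a$ and the endpoints of $K/p_i$ to multiples of $\lambda/D^2$. This leaves $O(D^6)$ integrals. The integrand has $O(D)$ jumps, so the rounding error is at most $O(D)$ times the largest oscillation of $Z_i$ on the $D^2$ consecutive stretches of $p_i\lambda/D^2$ cards.

By (H), each of these integrals, and $D$ times each of these oscillations, has tail at most $2\exp(-x^2/(Cp_i\lambda))$. Therefore
$$\mathbb E\exp\big(c_3R_i(\sigma)^2/(p_i\lambda)\big)\le CD^6.$$
The piles are independent, so the second condition fails with probability at most $2^D(CD^6)^ke^{-c_3C_2D}$. Since $k\log D\le D$, this is at most $e^{-D}$ for large $C_2$.

**Flat intervals have no ordinary boxes:** Suppose a flat interval has an ordinary box. Choose $\Phi=\Phi_\sigma$ to maximize $A_\sigma$, and let $\tau_i(z)$ be the first time $y_i$ reaches $z$. Integration by parts and (8) give
$$\sum_i\int\Phi(\tau_i(z))\,dZ_i(z)=-\int_0^\lambda\Phi'G=o(\lambda\sqrt\ell).\tag{10}$$

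We compare this with $A_\sigma$. Put $\Delta_i(z)=\tau_i(z)-z/p_i$, so that
$$\Phi(\tau_i(z))-\Phi(z/p_i)=\int_0^{\Delta_i(z)}\Phi'(z/p_i+a)\,da.$$
Let $N_i(a)$ be the number of intervals making up $\{\Delta_i>a\}$ when $a>0$, or $\{\Delta_i<a\}$ when $a<0$. Exchanging the integrals shows that the $i$th terms of (10) and of $A_\sigma$ differ by at most $R_i(\sigma)\int N_i(a)\,da$.

Now $\Delta_i$ is the function $t-y_i(t)/p_i$ evaluated along the increasing map $\tau_i$. That function is piecewise linear and vanishes at both ends. Counting its level crossings and applying Cauchy–Schwarz gives
$$\int N_i(a)\,da\le\int_0^\lambda|1-y_i'/p_i|\le2b_i\sqrt{\lambda/p_i}.$$
By (7), (9) and Cauchy–Schwarz again, the total difference is at most
$$2\lambda\sum_ib_i\frac{R_i(\sigma)}{\sqrt{p_i\lambda}}\le4\sqrt{C_2}\,\epsilon D\cdot\lambda\sqrt\ell.$$
Since $\epsilon D=O(C_1c)$, a small enough $c$ makes this at most $c_1\lambda\sqrt\ell/2$. This contradicts (9) and (10).

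**Counting paths:** It follows that at least half of the $P$ boxes along $y$ are not ordinary. For each $l$ there are at most $(M^2+2)^{kP}$ possible sequences of boxes, and the boxes of one sequence use disjoint cards. The probability that some sequence has this many boxes that are not ordinary is at most
$$\Big(2(M^2+2)^k\big(2e^{-c_2D}\big)^{1/2}\Big)^P.$$
For large $C_1$ this is at most $e^{-P}\le e^{-m^{0.2}}$. Summing over $l$ proves part 2.

**Proof: Hidden cards need about $\sqrt m$ piles**

Whatever the strategy, the cards are turned up in a uniformly random order, provided we turn up the rest when play stops. The difference between the counts of two types in this order, divided by $\sqrt m$, converges to a nondegenerate Brownian bridge.

The face-up cards of each pile form a descending sequence. During a winning play, the numbers of aces and twos of spades turned up therefore never differ by more than $w$. If $w=o(\sqrt m)$, this has probability $o(1)$ at the moment when half the cards have been turned up.

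For the other direction, use the following strategy. If the top cards include a complete suit, assemble it on its king. Otherwise, if possible, move the top card of a pile with at least two cards to an empty pile. Each operation removes or reveals a card, and between operations only top cards are face up.

Let $\Delta$ be the largest difference that ever occurs between the counts of two types in the order of turning up. Suppose the strategy stops with cards remaining. Each suit is missing some value among the top cards, so each of its other values appears there at most $\Delta$ times. Thus at most $48\Delta$ piles are nonempty.

If $w>48\Delta$, there is an empty pile, so every remaining card must be alone in its pile. But the remaining cards can be partitioned into complete suits, so the strategy would not have stopped. Since $\Delta/\sqrt m$ is bounded in probability, the strategy wins with probability tending to 1 when $w/\sqrt m\to\infty$. This proves part 3 and completes the proof of the theorem.

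We have not treated deals in which cards are held back, and we have not determined the factor $(\log m)^{o(1)}$ that separates parts 1 and 2.
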